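# Robust Learning of Attractive Markov Networks in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of learning the full distribution of a Markov network on $n$ variables from scarce and corrupted data. Error is measured by the Wasserstein distance per variable, in which the empirical distribution needs exponentially many samples. We study attractive (totally positive) networks with no bound on degree, width, interaction order, alphabet size or number of latent variables. We prove that, unless the network is at a first-order phase transition, it can be learned from $O(\log n)$ samples in time $O(n^2\log n)$, even if an adversary rewrites a small constant fraction of all entries. The condition allows continuous critical points, and every attractive network satisfies it outside a small set of external fields. The algorithm thresholds covariances and glues local empirical marginals together with shared randomness. An inefficient estimator attains error $2\zeta+\varepsilon$ at every corruption level $\zeta$, which is optimal up to the factor two. We also show that the exception is real: at a first-order transition, $\exp((\log n)^{1/4-o(1)})$ clean samples can be necessary.

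## 1 INTRODUCTION

Markov networks describe high-dimensional distributions through local interactions. Their graphs can be recovered from a number of samples logarithmic in the number $n$ of variables (Bresler, 2015; Klivans and Meka, 2017; Wu et al., 2019; Vuffray et al., 2020). These guarantees assume bounded width, bounded interaction order, no latent variables and clean data. They also concern parameters, and at low temperature accurate parameters need not give an accurate distribution.

Li et al. (2022) addressed noisy and scarce data with distributionally robust optimization (DRO) over a Wasserstein ball around the empirical distribution. Their work leaves three issues open. First, the worst-case risk certifies the true risk when the ball contains the true distribution, but they observe that this route leads to a sample complexity exponential in $n$. Second, the bounds they prove instead apply to clean data only. Third, they ask about continuous and higher-order networks. Behind all three is one question: *can a few corrupted samples locate a Markov network within a small Wasserstein ball?*

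For general pairwise networks, $\Omega(n)$ samples are needed (Proposition 2). We answer the question positively for attractive networks. This nonparametric class contains all ferromagnetic Ising models and is closed under marginalization. The relevant quantity is the response of the mean of the variables to a weak uniform external field. If the mean does not jump, logarithmically many samples suffice.

**Contribution.** (1) We give an $O(n^2\log n)$-time algorithm that learns every attractive network without such a jump from $O(\log n)$ adversarially corrupted samples (Theorem 1). It outputs a sparse graph and a linear-time sampler. (2) We give an estimator with nearly optimal dependence on the corruption level (Theorem 2). On an arbitrary attractive network, its additional error is at most three times the jump (Corollary 1). (3) We prove that no polylogarithmic number of samples suffices for all attractive networks (Theorem 3).

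### 1.1 Related Work

Robust parameter estimation for Ising models has been studied under independent failures (Goel et al., 2019) and under outliers (Prasad et al., 2020; Diakonikolas et al., 2021). Corruption with a transport budget appears in Zhu et al. (2022). Learning an Ising model in total variation takes a number of samples proportional to its number of parameters (Devroye et al., 2020). Bresler and Karzand (2020) learn the low-order marginals of trees from logarithmically many samples.

The closest work is that of Rouzé and Stilck França (2021). They learn Gibbs states in Wasserstein distance from polylogarithmically many samples, given the local interaction terms and a transportation cost inequality. Such inequalities hold, for example, at high temperature. Onorati et al. (2023) treat lattice models with exponentially decaying correlations. Bartl and Eckstein (2025) obtain Wasserstein rates for a known graph under smoothness conditions. We assume attractiveness, but no known graph, parametric form or rate of correlation decay.

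Total positivity has been used in likelihood estimation (Lauritzen et al., 2021) and in learning bounded-degree ferromagnets with latent variables (Bresler et al., 2019; Goel, 2020). Covariance thresholding can fail to recover the exact graph (Bento and Montanari, 2009). We show that it nevertheless finds enough structure to recover the distribution.

Several of our tools are borrowed. The quantile map is due to Rosenblatt (1952). Graham and Grimmett (2006) used it to transfer influence inequalities to attractive measures, as did Duminil-Copin et al. (2019), and our Lemma 5 is a form of their argument. We combine it with the binary expansion of Bourgain et al. (1992) and the junta argument of Friedgut (1998). Theorem 2 uses the minimum distance method of Yatracos (1985). The idea that local statistics can determine a process in transport distance goes back to Ornstein (1974).

## 2 PRELIMINARIES

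### 2.1 Notations

For $x,y\in[0,1]^n$, let $x\vee y$ and $x\wedge y$ be the coordinatewise maximum and minimum. Let $S(x)=\sum_i x_i$ and $d(x,y)=\|x-y\|_1/n$. The Wasserstein distance is
$$W(P,Q)=\inf \mathbb E\,d(X,Y),$$
where the infimum is over couplings of $P$ and $Q$. In other dimensions we normalize in the same way. We identify an ordered alphabet of size $k$ with equally spaced points of $[0,1]$. The fraction of differing coordinates is then at most $(k-1)d(x,y)$. The marginal of a law $\nu$ on a set $B$ is $\nu_B$.

### 2.2 Attractive Markov Networks

**Definition 1.** *A distribution $P$ on $[0,1]^n$ is attractive if it has a density $p$, with respect to a product of $\sigma$-finite measures, that is totally positive:*
$$p(x)p(y)\le p(x\vee y)\,p(x\wedge y)\quad\text{for all }x,y.$$

This includes every discrete or continuous network with supermodular potentials, of any order. Zero probabilities are allowed. Potts models with three or more states are in general not included.

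**Fact 1** (Fortuin et al., 1971; Karlin and Rinott, 1980). *Total positivity is preserved by products, by fixing coordinates and by integrating out coordinates. Under an attractive distribution, bounded increasing functions have nonnegative covariance.*

Apply an external field $h\in\mathbb R$ by setting $P_h(\mathrm dx)\propto e^{hS(x)}P(\mathrm dx)$. The *magnetization* is $M(h)=\mathbb E^{P_h}[S]/n$. It takes values in $[0,1]$, and $M'(h)=\mathrm{Var}^{P_h}(S)/n\ge0$. Fix a function $\omega$, independent of $n$, with $\omega(\delta)\to0$ as $\delta\downarrow0$.

**Assumption 1** (no first-order transition). *$M(\delta)-M(0)\le\omega(\delta)$ for all $\delta\in(0,1]$.*

This holds at most fields, whatever the interactions are.

**Proposition 1.** *For every $P$ and $\Lambda>0$, the law $P_h$ satisfies Assumption 1 with $\omega(\delta)=\Lambda\delta$ for all $h$ outside a set of Lebesgue measure at most $1/\Lambda$.*

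We note two further examples. A ferromagnetic Ising model with all fields at least $h_0>0$ satisfies the assumption with $\omega(\delta)=\delta/h_0$, by concavity of the magnetization (Griffiths et al., 1970). This holds on any graph, at any temperature, and with any spins hidden. Also, if the magnetizations of a sequence of networks converge pointwise to a function continuous at $0$, then the sequence has a common $\omega$. This covers the critical Ising model on large tori, where correlations are not summable (Aizenman et al., 2015).

### 2.3 Learning under Transport Corruption

**Definition 2.** *Points $Y^1,\dots,Y^m\in[0,1]^n$ form a $\zeta$-corrupted sample from $P$ if there are i.i.d. $X^1,\dots,X^m\sim P$ with $\frac1m\sum_a d(X^a,Y^a)\le\zeta$.*

The adversary sees all clean samples and may randomize, but does not see the learner's random choices. It may rewrite any $\zeta$ fraction of the $mn$ entries, including whole variables or a part of every sample. With high probability, this covers Huber contamination and independent failures at any fixed rate below $\zeta$.

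## 3 LEARNING WITH LOCAL QUANTILE MAPS

In this section we present the algorithm and the structural results behind it. All proofs are in the supplementary material. Throughout the section, $P$ is attractive and satisfies Assumption 1, and $\varepsilon=1/q$ for an integer $q\ge10$.

### 3.1 Reduction to Noisy Bits

Let $V=[n]\times[q]$ and $N=nq$. To *encode* $x\in[0,1]^n$, draw independent uniform $t_i\in[0,1)$, form the bits $\mathbf 1[qx_i+t_i\ge a]$ for $(i,a)\in V$, and flip each bit independently with probability $\varepsilon$. To *decode*, average the $q$ bits of each variable. Decoding is 1-Lipschitz, and encoding followed by decoding moves a point by at most $2\varepsilon$ in expectation.

Let $Z\sim\mu$ be the encoding of $X\sim P$. Define
$$c_{jl}=\mathrm{Cov}(Z_j,Z_l),\qquad \mathcal N_\tau(j)=\{l\in V:c_{jl}\ge\tau\}.$$

**Lemma 1.**

*(a) The law $\mu$ is attractive. For $j\notin A$, the probability $\mu(Z_j=1\mid Z_A=z)$ is increasing in $z$ and lies in $[\varepsilon,1-\varepsilon]$.*

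*(b) For all $v,j,l$, we have $c_{jl}\ge0$ and $c_{vl}\ge4c_{vj}c_{jl}$.*

*(c) For each $\delta\in(0,1]$ there is a law $\mu'$ satisfying (a) and (b) whose conditional probabilities in (a) are at least those of $\mu$. The quantities $g_j=\mathbb E^{\mu'}Z_j-\mathbb E^\mu Z_j$ and $\chi_j=\sum_l\mathrm{Cov}^{\mu'}(Z_j,Z_l)$ satisfy*
$$\frac1N\sum_j g_j\le\omega(\delta),\qquad \frac1N\sum_j\chi_j\le\frac2{\varepsilon\delta}.$$

### 3.2 The Algorithm

**Definition 3.** *Let $\nu$ be a law on $\{0,1\}^B$, with $B$ ordered. Its quantile map $\Phi^\nu:[0,1]^B\to\{0,1\}^B$ is defined recursively by*
$$\Phi^\nu_j(u)=\mathbf 1\big[u_j<\nu(Z_j=1\mid Z_{<j}=\Phi^\nu_{<j}(u))\big].$$
*Probabilities conditioned on null events are set to $1/2$.*

If $U$ is uniform, then $\Phi^\nu(U)\sim\nu$. Fix any order on $V$, give its subsets the induced order, and write $\Phi=\Phi^\mu$.

**Algorithm 1** (parameters $\tau,\Delta$)

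1. Encode the samples independently. Let $\hat\mu$ be their empirical law and $\hat c$ its covariance matrix.
2. Set $B_v=\{v\}\cup\{l:\hat c_{vl}\ge\tau/2\}$. If $|B_v|>\Delta$, reset $B_v=\{v\}$.
3. Output the following sampler, whose law we call $\hat P$. Draw one uniform $U\in[0,1]^V$, set $\hat Z_v=\Phi_v^{\hat\mu_{B_v}}(U_{B_v})$ for every $v$, and decode $\hat Z$.

Each bit simulates its own neighborhood and keeps only its own value. The simulations are coordinated solely by the shared $U$, so an error in one is never passed to another.

### 3.3 Why Covariances Suffice

The thresholded graph is sparse at most vertices.

**Lemma 2.** *For every $\tau>0$ there is $\Delta(\tau)$, depending only on $\tau,\omega,\varepsilon$, such that $|\mathcal N_\tau(v)|\le\Delta(\tau)$ for all but $\varepsilon N$ indices $v$.*

Regard the binary digits of the $U_l$ as independent fair bits. Let $\mathcal J_\tau(j)$ consist of the first $R(\tau)=\lceil\log_2(1/\tau)\rceil$ digits of each $U_l$ with $l\in\mathcal N_\tau(j)$. Put
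$$\delta_\tau=(\ln(1/\tau))^{-1/2},\qquad \psi(\tau)=2\omega(\delta_\tau)+130\,\delta_\tau/\varepsilon^2 .$$
Then $\psi(\tau)\to0$ as $\tau\to0$.

**Lemma 3.** *For $\tau\le(\varepsilon/2)^4$ there are numbers $e_j(\tau)$, with average over $j$ at most $\psi(\tau)$, such that:*

*(a) for every order on $V$, $\ \mathbb E\,\mathrm{Var}(\Phi_j\mid\mathcal J_\tau(j))\le e_j(\tau)$;*

*(b) if $j\notin A$ and $\mathcal N_\tau(j)\cap A\subseteq T\subseteq A$, then*
$$\mathbb E\,\big|\mu(Z_j=1\mid Z_A)-\mu(Z_j=1\mid Z_T)\big|\le2e_j(\tau).$$

With $A=V\setminus\{j\}$, part (b) says that covariance neighborhoods are approximate Markov blankets of the encoded law. The next lemma shows that the local simulations fit together.

**Lemma 4.** *There is $\tau\in(0,(\varepsilon/2)^4]$, depending only on $\omega,\varepsilon$, such that all families of sets $B_v\supseteq\mathcal N_\tau(v)$ satisfy*
$$\frac1N\sum_v\mathbb P\big[\Phi_v^{\mu_{B_v}}(U_{B_v})\ne\Phi_v(U)\big]\le7\varepsilon .$$

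The difficulty is that near the boundary of $B_v$ the local map uses the wrong conditional probabilities, and these errors could grow as they move toward $v$. We avoid tracking them by running both maps backward from a common sample $Z$. This gives two uniform inputs with exactly the same output at $v$. By Lemma 3(b), the inputs usually agree on the few digits that matter according to Lemma 3(a).

## 4 THEORETICAL GUARANTEES

We now state the main results. Let $n\ge2$ and $\varepsilon,\rho\in(0,1/2]$.

**Theorem 1.** *For every $\omega$ and $\varepsilon$ there are positive constants $C,\zeta_0,\tau,\Delta$ with the following property. Let $P$ be attractive and satisfy Assumption 1. Given a $\zeta_0$-corrupted sample of size $m\ge C\ln(n/\rho)$, Algorithm 1 satisfies*
$$W(\hat P,P)\le\varepsilon$$
*with probability at least $1-\rho$. It uses at most $Cmn^2$ operations, and each draw from $\hat P$ uses at most $Cn$.*

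Without a limit on computation, every corruption level can be handled.

**Theorem 2.** *For every $\omega$ and $\varepsilon$ there are a constant $C$ and an estimator, which does not know $\zeta$, with the following property. Let $P$ be attractive and satisfy Assumption 1. Given a $\zeta$-corrupted sample of size $m\ge C\ln(n/\rho)$, with probability at least $1-\rho$,*
$$W(\hat P,P)\le2\zeta+\varepsilon .$$

Error $\zeta$ is unavoidable for $\zeta\le1/2$, since the point masses at $\mathbf 0$ and $2\zeta\mathbf 1$ can be corrupted to the same data.

Theorem 2 supplies the certificate that DRO needs. The ball of radius $r=2\zeta+\varepsilon$ around $\hat P$ contains $P$, so the worst-case risk over it bounds the true risk of all hypotheses at once. If the losses are $L$-Lipschitz for $d$, a DRO minimizer has excess risk at most $2Lr$, with no restriction on the hypothesis class.

We can also drop Assumption 1 and pay for the jump directly.

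**Corollary 1.** *For every $\delta\in(0,1]$ and $\varepsilon$ there is an estimator that uses $C(\delta,\varepsilon)\ln(n/\rho)$ $\zeta$-corrupted samples and, for every attractive $P$, satisfies with probability at least $1-\rho$*
$$W(\hat P,P)\le2\zeta+3\big(M(\delta)-M(0)\big)+\varepsilon .$$

So a jump in magnetization is the only possible obstruction to learning attractive networks from logarithmically many samples. The obstruction does occur.

**Theorem 3.** *There is $c_0>0$ such that, for infinitely many $n$, every estimator that uses at most*
$$\exp\!\Big(c_0\big(\ln n/\ln\ln n\big)^{1/4}\Big)$$
*clean samples has $\mathbb E\,W(\hat P,P)\ge c_0$ for some attractive $P$ on $\{0,1\}^n$.*

The construction is a branching random walk of depth $L$. Sibling increments contain interactions of order $w$ that take $e^{\Omega(w)}$ samples to learn. These interactions affect only about a $1/w^2$ fraction of increments. However, we make the dependence among siblings vary with the height of their parent. Two coupled walks that have separated must then disagree at a constant rate until they meet again. This amplifies the error by $\sqrt L$, and we take $L=w^4$.

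Finally, the factor $\log n$ and attractiveness are both needed.

**Proposition 2.** *Take $\omega(\delta)=\delta$. There is $c_0>0$ such that, for infinitely many $n$, expected error below $c_0$ requires:*

*(a) $\Omega(\log n)$ samples over attractive pairwise networks satisfying Assumption 1;*

*(b) $\Omega(n)$ samples over general binary pairwise networks of bounded degree, with unrestricted weights, satisfying Assumption 1.*

## 5 DISCUSSION AND CONCLUSION

Away from first-order transitions, attractive networks can be learned as whole distributions with the same dependence on $n$ as in classical structure learning. The guarantee survives adversarial corruption and covers continuous, higher-order and latent-variable models.

The results have several limitations. They concern the distribution, not exact edge recovery, and $\hat P$ need not be attractive. The constants are large. For $\omega(\delta)=\Lambda\delta$, our proof of Theorem 1 makes $C$ triply exponential and $1/\zeta_0$ doubly exponential in a polynomial of $\Lambda/\varepsilon$. We have not run experiments. We do not know whether error $O(\zeta)+\varepsilon$ is attainable in polynomial time. Theorem 3 shows that some first-order transitions are hard, not that all are, and we do not determine the exact worst-case sample complexity.

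## References

Aizenman, M., Duminil-Copin, H., and Sidoravicius, V. (2015). Random currents and continuity of Ising model's spontaneous magnetization. *Communications in Mathematical Physics*, 334.

Bartl, D. and Eckstein, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. *arXiv:2510.09270*.

Bento, J. and Montanari, A. (2009). Which graphical models are difficult to learn? In *NeurIPS*.

Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., and Linial, N. (1992). The influence of variables in product spaces. *Israel Journal of Mathematics*, 77.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *STOC*.

Bresler, G. and Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48.

Bresler, G., Koehler, F., and Moitra, A. (2019). Learning restricted Boltzmann machines via influence maximization. In *STOC*.

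Devroye, L., Mehrabian, A., and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14.

Diakonikolas, I., Kane, D. M., Stewart, A., and Sun, Y. (2021). Outlier-robust learning of Ising models under Dobrushin's condition. In *COLT*.

Duminil-Copin, H., Raoufi, A., and Tassion, V. (2019). Sharp phase transition for the random-cluster and Potts models via decision trees. *Annals of Mathematics*, 189.

Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

Goel, S. (2020). Learning Ising and Potts models with latent variables. In *AISTATS*.

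Goel, S., Kane, D. M., and Klivans, A. R. (2019). Learning Ising models with independent failures. In *COLT*.

Graham, B. T. and Grimmett, G. R. (2006). Influence and sharp-threshold theorems for monotonic measures. *Annals of Probability*, 34.

Griffiths, R. B., Hurst, C. A., and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. *Journal of Mathematical Physics*, 11.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis*, 10.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *FOCS*.

Lauritzen, S., Uhler, C., and Zwiernik, P. (2021). Total positivity in exponential families with application to binary variables. *Annals of Statistics*, 49.

Li, Y., Shi, Z., Zhang, X., and Ziebart, B. D. (2022). Distributionally robust structure learning for discrete pairwise Markov networks. In *AISTATS*.

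O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Onorati, E., Rouzé, C., Stilck França, D., and Watson, J. D. (2023). Efficient learning of ground and thermal states within phases of matter. *arXiv:2301.12946*.

Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press.

Prasad, A., Srinivasan, V., Balakrishnan, S., and Ravikumar, P. (2020). On learning Ising models under Huber's contamination model. In *NeurIPS*.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.

Rouzé, C. and Stilck França, D. (2021). Learning quantum many-body systems from a few copies. *arXiv:2107.03333*.

Vuffray, M., Misra, S., and Lokhov, A. (2020). Efficient learning of discrete graphical models. In *NeurIPS*.

Wu, S., Sanghavi, S., and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. In *NeurIPS*.

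Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.

Zhu, B., Jiao, J., and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Annals of Statistics*, 50.

---

# Supplementary Material

## A TECHNICAL PROOFS IN SECTION 2

**Proof of Proposition 1.** The exceptional fields lie in the open set
$$\{h:M(h+\delta)-M(h)>\Lambda\delta\text{ for some }\delta>0\}.$$
Apply Riesz's rising sun lemma to $M(h)-\Lambda h$. It shows that this set is a disjoint union of intervals $(a,b)$ with $\Lambda(b-a)\le M(b)-M(a)$. Since $M$ is increasing with values in $[0,1]$, their lengths sum to at most $1/\Lambda$. □

## B TECHNICAL PROOFS IN SECTION 3

**Proof of Lemma 1.** (a) Encoding is a composition of three totally positive kernels.

- The first sends $x_i$ to $a=\lfloor qx_i+t_i\rfloor$, and equals $K(x_i,a)=(1-|qx_i-a|)_+$. For $x<x'$ and $a<a'$, the product $K(x,a')K(x',a)$ vanishes unless $a'=a+1$ and $a<qx<qx'<a+1$. In that case, with $f=qx-a$ and $f'=qx'-a$, it equals $f(1-f')\le(1-f)f'=K(x,a)K(x',a')$.
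- The second sends $a$ to its threshold bits, and is the indicator of a chain.
- The third flips bits with probability $\varepsilon\le1/2$.

By Fact 1, $\mu$ is attractive. The inequality of Definition 1 for the marginal on $A\cup\{j\}$ says that the conditional odds of $Z_j$ increase in $z$. The bounds hold because the flip of bit $j$ is independent of everything else.

(b) Nonnegativity is Fact 1. Since $Z_j$ is binary,
$$c_{vl}=\mathbb E\,\mathrm{Cov}(Z_v,Z_l\mid Z_j)+c_{vj}c_{jl}/c_{jj}.$$
The first term is nonnegative, and $c_{jj}\le1/4$.

(c) By the mean value theorem, some $h\in(0,\delta)$ has $\mathrm{Var}^{P_h}(S)\le n/\delta$. Let $\mu'$ be the encoding of $P_h$. Introduce a bit $H$ with joint density proportional to $p(x)e^{hHS(x)}$. Then $(H,Z)$ is attractive, and $Z$ has law $\mu$ given $H=0$ and $\mu'$ given $H=1$. Monotonicity in $H$, as in (a), orders the conditional probabilities. Next,
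$$\sum_a\mathbb E[Z_{(i,a)}\mid X]=q\varepsilon+(1-2\varepsilon)qX_i. \tag{1}$$
Hence the average of $g_j$ is $(1-2\varepsilon)(M(h)-M(0))\le\omega(\delta)$. Different variables are encoded independently, so the law of total variance gives
$$\sum_j\chi_j=\mathrm{Var}^{\mu'}\Big(\sum_jZ_j\Big)\le \frac{q^2n}{\delta}+\frac{q^2n}4\le\frac{2N}{\varepsilon\delta}.\qquad\square$$

**Proof of Lemma 2.** Choose $\delta\in(0,1]$ with $3q\,\omega(\delta)\le\varepsilon\tau$. Put $K=\lceil1/\delta\rceil$ and $\Delta(\tau)=qK$. For $v=(i,a)$, let $G_v=\mathbb E[Z_v\mid X]$, which is an increasing function of $X_i$.

Suppose $|\mathcal N_\tau(v)|>qK$. Then $\mathcal N_\tau(v)$ contains bits of $K$ distinct variables $l\ne i$. By (1) and Lemma 1(b), each has $\mathrm{Cov}(G_v,X_l)\ge\tau/q$. Let $\bar X\in[0,1]$ be the average of these $X_l$.

The law $P_\delta$ arises by tilting $P$ first by $e^{\bar X}$ and then by the increasing function $e^{\delta S-\bar X}$. The function $e^{\bar X}-\bar X$ is also increasing. Applying Fact 1 twice gives
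$$\mathbb E^{P_\delta}G_v-\mathbb E^PG_v\ \ge\ \frac{\mathrm{Cov}(G_v,e^{\bar X})}{\mathbb E e^{\bar X}}\ \ge\ \frac{\mathrm{Cov}(G_v,\bar X)}{3}\ \ge\ \frac\tau{3q}.$$
The left side is nonnegative for every $v$, and by (1) its average is at most $\omega(\delta)$. Markov's inequality finishes the proof. □

For a $\{0,1\}$-valued function $F$ of the digits, let $\mathrm{Inf}_b(F)$ be the probability that flipping digit $b$ changes $F$. Let $I(F)=\sum_b\mathrm{Inf}_b(F)$, and write $(l,r)$ for digit $r$ of $U_l$.

**Lemma 5.** *For every order on $V$, $\ \mathrm{Inf}_{(l,r)}(\Phi_j)\le2^{2-r}c_{jl}/\varepsilon$. The same holds for $\mu'$, with its own quantile map and covariances.*

*Proof.* Condition on $U_{<l}$. Flipping the digit moves $U_l$ by $2^{-r}$, so it changes $Z_l$ with probability at most $2^{1-r}$. If $Z_l$ changes, the two runs of the map remain ordered, by Lemma 1(a). They have the conditional laws given $(Z_{<l},Z_l=1)$ and $(Z_{<l},Z_l=0)$. So they differ at $j$ with probability equal to the difference of the two conditional means, which is
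$$\frac{\mathrm{Cov}(Z_j,Z_l\mid Z_{<l})}{\mathrm{Var}(Z_l\mid Z_{<l})}\le\frac2\varepsilon\,\mathrm{Cov}(Z_j,Z_l\mid Z_{<l}).$$
The functions $\mathbb E[Z_j\mid Z_{<l}]$ and $\mathbb E[Z_l\mid Z_{<l}]$ are increasing, so their covariance is nonnegative. Hence $\mathbb E\,\mathrm{Cov}(Z_j,Z_l\mid Z_{<l})\le c_{jl}$. □

**Lemma 6** (after Friedgut, 1998). *Suppose every digit outside $\mathcal J'$ has influence at most $\kappa<1$ on $F$. Then*
$$\mathbb E\,\mathrm{Var}(F\mid\mathcal J')\le \frac{2I(F)}{\ln(1/\kappa)}.$$
*Moreover, for arbitrary $F,\mathcal J,\mathcal J'$,*
$$\mathbb E\,\mathrm{Var}(F\mid\mathcal J)\le\mathbb E\,\mathrm{Var}(F\mid\mathcal J')+\frac14\sum_{b\in\mathcal J'\setminus\mathcal J}\mathrm{Inf}_b(F). \tag{2}$$

*Proof.* Expand $G=2F-1$ in the Fourier–Walsh basis. Then
$$4\,\mathbb E\,\mathrm{Var}(F\mid\mathcal J')=\sum_{A\not\subseteq\mathcal J'}\hat G(A)^2,\qquad \mathrm{Inf}_b(F)=\sum_{A\ni b}\hat G(A)^2 .$$
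These identities give (2). The $(4/3,2)$-hypercontractive inequality, applied to the derivative of $G$ in direction $b$, states that
$$\sum_{A\ni b}3^{1-|A|}\hat G(A)^2\le\mathrm{Inf}_b(F)^{3/2}$$
(O'Donnell, 2014, Chapter 9). Splitting at degree $t=\frac15\ln(1/\kappa)$ gives
$$\sum_{A\not\subseteq\mathcal J'}\hat G(A)^2\le \frac{I(F)}t+3^t\sqrt\kappa\,I(F)\le\frac{7I(F)}{\ln(1/\kappa)},$$
because $3^t\sqrt\kappa\le\kappa^{1/4}\le2/\ln(1/\kappa)$. □

**Proof of Lemma 3.** Take $\mu'$ from Lemma 1(c) with $\delta=\delta_\tau$, and set
$$e_j(\tau)=2g_j+\frac{65\chi_j}{\varepsilon\ln(1/\tau)} .$$These numbers do not depend on the order, and their average is at most $\psi(\tau)$.

(a) Let $\Phi'$ be the quantile map of $\mu'$ in the given order. Induction along the order gives $\Phi\le\Phi'$. Hence $\mathbb P[\Phi_j\ne\Phi'_j]=g_j$.

At most $\chi_j/\sqrt\tau$ indices $l$ have $\mathrm{Cov}^{\mu'}(Z_j,Z_l)\ge\sqrt\tau$. Let $\mathcal J'$ consist of the first $R(\tau)$ digits of each such $U_l$. By Lemma 5, $I(\Phi'_j)\le4\chi_j/\varepsilon$, and every digit outside $\mathcal J'$ has influence at most $2\sqrt\tau/\varepsilon\le\tau^{1/4}$ on $\Phi'_j$. Lemma 6 yields
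$$\mathbb E\,\mathrm{Var}(\Phi_j\mid\mathcal J')\le2g_j+2\,\mathbb E\,\mathrm{Var}(\Phi'_j\mid\mathcal J')\le2g_j+\frac{64\chi_j}{\varepsilon\ln(1/\tau)} .$$

The digits in $\mathcal J'\setminus\mathcal J_\tau(j)$ belong to indices with $c_{jl}<\tau$. By Lemma 5, their total influence on $\Phi_j$ is at most $(\chi_j/\sqrt\tau)(4\tau/\varepsilon)$. Now apply (2) and $\sqrt\tau\le1/\ln(1/\tau)$.

(b) Use an order that lists $T$, then $A\setminus T$, then $j$, then the remaining indices. In this order $\Phi_j=\mathbf 1[U_j<f]$, where $f=\mu(Z_j=1\mid Z_A)$. Every digit of $\mathcal J_\tau(j)$ on which $\Phi_j$ can depend belongs to $U_T$ or $U_j$. So (a) gives $\mathbb E\,\mathrm{Var}(\Phi_j\mid U_T,U_j)\le e_j(\tau)$.

Obtain $\tilde f$ from $f$ by resampling $U_{A\setminus T}$. This expected conditional variance equals $\frac12\mathbb E|f-\tilde f|$. By Jensen's inequality, it is at least $\frac12\mathbb E\,|f-\mathbb E[f\mid U_T]|$. Since $T$ comes first, $\mathbb E[f\mid U_T]=\mu(Z_j=1\mid Z_T)$. □

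**Proof of Lemma 4.** *Parameters.* Choose $s\le(\varepsilon/2)^4$ with $\psi(s)\le\varepsilon$. Put $R=R(s)$, $D=\Delta(4s^2)$ and $a=\varepsilon s/(4D)$. Choose $\tau_1\le s$ with $\psi(\tau_1)\le\varepsilon a/(2D)$, and set $\tau=4s\tau_1$.

Call $v$ *regular* if $|\mathcal N_{4s^2}(v)|\le D$. All but $\varepsilon N$ indices are regular. By Lemma 1(b), any two indices $v$ with $j\in\mathcal N_s(v)$ have covariance at least $4s^2$. Therefore
$$\text{each }j\text{ belongs to }\mathcal N_s(v)\text{ for at most }D\text{ regular }v. \tag{3}$$

Let $\varphi_v$ be $\mathbb E[\Phi_v\mid\mathcal J_s(v)]$ rounded to $\{0,1\}$. Since $\min(t,1-t)\le2t(1-t)$ on $[0,1]$,
$$\mathbb P[\Phi_v\ne\varphi_v]\le2e_v(s). \tag{4}$$

*Inverting both maps.* Fix $v$ and $B=B_v$. Then $v\in\mathcal N_s(v)\subseteq B$, because $c_{vv}\ge\varepsilon/2$. Draw $Z\sim\mu$ and independent uniform variables $\xi_j$. Put
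$$p_j=\mu(Z_j=1\mid Z_{<j}),\qquad \tilde p_j=\mu(Z_j=1\mid Z_l:\ l\in B,\ l<j).$$
Define $U_j=p_j\xi_j$ if $Z_j=1$, and $U_j=p_j+(1-p_j)\xi_j$ otherwise. For $j\in B$, define $\tilde U_j$ in the same way from $\tilde p_j$. Extend $\tilde U$ outside $B$ by independent uniform variables.

In each of $U$ and $\tilde U$, every coordinate is uniform given the earlier ones. So both vectors are uniform on $[0,1]^V$. Almost surely,
$$\Phi(U)=Z,\qquad \Phi^{\mu_B}(\tilde U_B)=Z_B,\qquad |U_j-\tilde U_j|\le|p_j-\tilde p_j|\quad(j\in B).$$

*Comparing the inputs.* Let $j\in\mathcal N_s(v)$. Lemma 1(b) gives $\mathcal N_{\tau_1}(j)\subseteq\mathcal N_\tau(v)\subseteq B$. So $\mathbb E|p_j-\tilde p_j|\le2e_j(\tau_1)$ by Lemma 3(b). The first $R$ digits of $U_j$ and $\tilde U_j$ can differ only if $|U_j-\tilde U_j|>a$ or $U_j$ is within $a$ of a multiple of $2^{-R}$. This has probability at most $2e_j(\tau_1)/a+4a/s$.

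We have $\Phi^{\mu_B}_v(\tilde U_B)=\Phi_v(U)$. Compare this value successively with $\varphi_v(U)$, $\varphi_v(\tilde U)$ and $\Phi_v(\tilde U)$. Using (4) twice,
$$\mathbb P\big[\Phi_v^{\mu_B}(\tilde U_B)\ne\Phi_v(\tilde U)\big]\le4e_v(s)+\sum_{j\in\mathcal N_s(v)}\Big(\frac{2e_j(\tau_1)}a+\frac{4a}s\Big).$$
Since $\tilde U$ is uniform, the left side is the probability in the lemma. Sum over regular $v$ using (3), and bound the other terms by one. The average is at most
$$\varepsilon+4\psi(s)+D\big(2\psi(\tau_1)/a+4a/s\big)\le7\varepsilon.\qquad\square$$

## C TECHNICAL PROOFS IN SECTION 4

For the upper bounds, it suffices to take $\varepsilon=1/q$ and prove each statement with a constant multiple of $\varepsilon$.

In the analysis, encode $X^a$ and $Y^a$ with the same randomness, obtaining $Z^a$ and $\tilde Z^a$. The $Z^a$ are i.i.d. from $\mu$. For uniform $t$ we have $\mathbb E|\lfloor qx+t\rfloor-\lfloor qy+t\rfloor|=q|x-y|$. Given the clean and corrupted data, Hoeffding's inequality therefore gives
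$$\mathbb P\Big[\frac1m\sum_ad(Z^a,\tilde Z^a)>\zeta+r\Big]\le e^{-2mnr^2}. \tag{5}$$

**Lemma 7.** *For laws $\nu,\nu'$ on $\{0,1\}^B$, $\ \mathbb P[\Phi^\nu(U)\ne\Phi^{\nu'}(U)]\le|B|\,\|\nu-\nu'\|_1$.*

*Proof.* For a prefix $z$, let $p$ and $p'$ be the two conditional probabilities that the next bit is one. The maps first differ just after $z$ with probability at most $\nu(z)|p-p'|$. Moreover,
$$\nu(z)(p-p')=(1-p')\big(\nu(z1)-\nu'(z1)\big)-p'\big(\nu(z0)-\nu'(z0)\big).$$
So the prefixes of each length contribute at most $\|\nu-\nu'\|_1$. □

**Proof of Theorem 1.** Take $\tau$ from Lemma 4, and set
$$\kappa=\frac{\tau^2}8,\qquad\Delta=\Delta(\kappa),\qquad\beta=\min\Big(\frac\kappa4,\frac\varepsilon{2\Delta^2}\Big),\qquad\zeta_0=\frac{\varepsilon\beta\tau^2}{4\Delta}.$$
Call $v$ *light* if $|\mathcal N_\kappa(v)|\le\Delta$. Apply (5), Hoeffding's inequality, and a union bound over $N^2$ pairs and $N2^\Delta$ local configurations. For large enough $C$, the following hold with probability at least $1-\rho$.

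1. Every empirical covariance of the clean $Z^a$ is within $\kappa$ of its true value.
2. For every light $v$, their empirical law on $\mathcal N_\kappa(v)$ is within $\varepsilon/\Delta$ of the true marginal in $\ell_1$.
3. At most a $2\zeta_0$ fraction of the encoded entries is corrupted.

Fix data with these properties. Call an index *dirty* if it is corrupted in more than $\beta m$ samples. There are at most $2\zeta_0N/\beta$ dirty indices. If neither $v$ nor $l$ is dirty, then
$$|\hat c_{vl}-c_{vl}|\le\kappa+4\beta\le2\kappa\le\tau/4. \tag{6}$$

Say that a dirty $l$ *blocks* a light $v$ if $c_{vl}\ge\tau$, or if $v$ is not dirty and $\hat c_{vl}\ge\tau/2$. A dirty light index blocks itself. We bound the number of indices that one $l$ can block.

Those of the first kind have pairwise covariances at least $4\tau^2\ge\kappa$. Since they are light, there are at most $\Delta$ of them.

Let $A$ be the set of the second kind. The Cauchy–Schwarz inequality under $\hat\mu$, together with (6), gives
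$$\Big(\frac{|A|\tau}2\Big)^2\le\hat c_{ll}\sum_{v,v'\in A}\hat c_{vv'}\le\frac14\Big(\frac{|A|\Delta}4+3\kappa|A|^2\Big).$$
Hence $|A|\le\Delta/\tau^2$. In total, at most $(2\zeta_0N/\beta)(2\Delta/\tau^2)=\varepsilon N$ indices are blocked.

Now let $v$ be light and unblocked. Then $B_v$ contains no dirty index, and (6) gives
$$\mathcal N_\tau(v)\subseteq B_v\subseteq\mathcal N_{\tau/4}(v)\subseteq\mathcal N_\kappa(v).$$
In particular, $B_v$ is not reset. Also
$$\|\hat\mu_{B_v}-\mu_{B_v}\|_1\le\varepsilon/\Delta+2\Delta\beta\le2\varepsilon/\Delta .$$
By Lemma 7, $\hat Z_v$ differs from $\Phi_v^{\mu_{B_v}}(U_{B_v})$ with probability at most $2\varepsilon$.

Lemma 4 holds for every family of supersets, and $U$ is independent of the data. So it applies to these $B_v$, taking $V$ as the set for the at most $2\varepsilon N$ other indices. Thus
$$\mathbb E\,d(\hat Z,\Phi(U))\le2\varepsilon+2\varepsilon+7\varepsilon.$$
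After decoding, $W(\hat P,P)\le13\varepsilon$.

Computing the covariances takes $O(mN^2)$ operations. The sampler stores $N$ tables of size $O(2^\Delta)$ and makes $O(N\Delta)$ lookups per draw. □

**Proof of Theorem 2.** Use $s,R,D,\varphi_v$ from the proof of Lemma 4. Let $\mathcal G$ be the family of maps from $NR$ fair bits to $\{0,1\}^V$ in which each output reads at most $DR$ inputs. Then
$$\ln|\mathcal G|\le N\big(DR\ln(NR+1)+2^{DR}\big).$$
Write $Q_G$ for the output law of $G$. Define $G^*\in\mathcal G$ by $G^*_v=\varphi_v$ for regular $v$, and $G^*_v=0$ otherwise. By (3), each input is read by at most $D$ outputs of $G^*$. By (4), $\mathbb E\,d(G^*(U),\Phi(U))\le3\varepsilon$.

For each pair $G,G'\in\mathcal G$, choose a 1-Lipschitz function attaining $W(Q_G,Q_{G'})$ in Kantorovich duality. Let $\mathcal F$ be the set of these functions. The estimator picks $\hat G\in\mathcal G$ minimizing
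$$\Gamma(G)=\max_{f\in\mathcal F}\Big|\mathbb E^{Q_G}f-\frac1m\sum_af(\tilde Z^a)\Big|,$$
and returns the decoding of $Q_{\hat G}$.

As in Lemma 4, write $Z^a=\Phi(U^a)$ with i.i.d. uniform $U^a$. For $f\in\mathcal F$, the average of $f(G^*(U^a))$ depends on $mNR$ independent bits. Each bit changes it by at most $D/(mN)$. By McDiarmid's inequality, all these averages are within $\varepsilon$ of their means except with probability
$$2|\mathcal G|^2\exp\big(-2\varepsilon^2mN/(RD^2)\big).$$
The factor $N$ in the exponent matches the one in $\ln|\mathcal G|$. So this probability is at most $\rho/3$ when $m\ge C\ln(n/\rho)$.

Except with probability $2\rho/3$, Hoeffding's inequality and (5) also give
$$\frac1m\sum_ad(G^*(U^a),Z^a)\le4\varepsilon,\qquad\frac1m\sum_ad(Z^a,\tilde Z^a)\le\zeta+\varepsilon .$$
Hence $\Gamma(G^*)\le\zeta+6\varepsilon$, and
$$W(Q_{\hat G},Q_{G^*})\le\Gamma(\hat G)+\Gamma(G^*)\le2\zeta+12\varepsilon .$$
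Adding $3\varepsilon$ for $G^*$ and $2\varepsilon$ for decoding gives $2\zeta+17\varepsilon$. □

**Proof of Corollary 1.** Put $J=M(\delta)-M(0)$. By Proposition 1, some $h\in[0,\delta]$ makes $P_h$ satisfy Assumption 1 with $\omega(t)=2t/\delta$. By Fact 1, $P_h$ stochastically dominates $P$. So the two laws have an ordered coupling, whose expected distance is $M(h)-M(0)\le J$.

Couple each clean sample in this way. By Hoeffding's inequality, with probability at least $1-\rho/2$ the data form a $(\zeta+J+\varepsilon)$-corrupted sample from $P_h$. Apply Theorem 2 to $P_h$, and add $W(P_h,P)\le J$. □

**Proof of Theorem 3.** Let $w$ be a large integer. Put $L=w^4$, $b=4wL^6$ and $\gamma=1/(4w)$.

*Step 1: a block that is hard to learn.* On $\{-1,1\}^w$, let
$$\nu_0(x)\propto\exp\Big(\frac1{4w}\Big(\sum_kx_k\Big)^2\Big).$$
Then $\max_x\nu_0(x)\le2^{-w}e^{w/4}\le e^{-0.44w}$. Conditioning on $x_3,\dots,x_w$ shows that $\nu_0(x_1\ne x_2)\ge1/(1+e)>1/4$.

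Negation and the exchange of $x_1$ with $x_2$ split $\{x_1\ne x_2\}$ into orbits of size four. Consider functions $\sigma$ that take values $\pm1$ on this set, vanish elsewhere, are even under negation and are odd under the exchange. Each orbit has one free sign. Put
$$\nu_\sigma=(1+\gamma\sigma)\nu_0 .$$
This is a probability distribution whose coordinates have mean zero. It is attractive: the mixed second differences of $\ln\nu_0$ equal $2/w$, while those of $\ln(1+\gamma\sigma)$ are at least $-8\gamma=-2/w$.

For two such functions, $f=(\sigma-\sigma')/2$ takes values in $[-1,1]$ and satisfies
$$\mathbb E^{\nu_\sigma}f-\mathbb E^{\nu_{\sigma'}}f=2\gamma\,\nu_0(\sigma\ne\sigma'). \tag{7}$$

*Step 2: the network.* Take a $b$-ary tree of depth $L$. The root has height $0$. The children of a node of height $\theta$ have heights $\theta+\xi_1,\dots,\theta+\xi_b$, where $\xi\in\{-1,1\}^b$ is drawn as follows.

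- The first $b/2$ children form two rows indexed by $\mathbb Z/(b/4)$. The matching $\mathcal M_\theta$ joins position $k$ of the first row to position $k+\theta$ of the second. Each matched pair receives a common fair sign, independently of the other pairs.
- The remaining children form $r=b/(2w)=2L^6$ blocks of size $w$. Each block is drawn independently from $\nu_\sigma$, with a separate function $\sigma$ for each block of the tree.

Heights at a given depth have a fixed parity, and we take that parity class as their alphabet. We claim that the transition kernel from a node to its children is totally positive. For equal parent heights, this holds because the law of $\xi$ is attractive. For parent heights $\theta<\theta'$, we have $\theta+1\le\theta'-1$. Any two configurations in the support are then comparable, so the inequality holds with equality. The joint law of all heights is a product of these kernels, hence attractive.

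Let $K$ be a large absolute integer, fixed below. For each leaf, of height $\theta$, output the bits $\mathbf 1[\theta\ge a]$ for the integers $-K\sqrt L<a\le K\sqrt L$. Let $P_{\boldsymbol\sigma}$ be their joint law, where $\boldsymbol\sigma$ lists the functions of all blocks. By Fact 1, it is attractive. Its dimension $n=2K\sqrt L\,b^L$ satisfies $\ln n=\Theta(w^4\ln w)$. So it suffices to prove a constant lower bound on the error when $m\le e^{0.4w}$.

*Step 3: two plausible networks.* Choose all free signs uniformly and independently. Give the learner all heights in all $m$ samples. Let $\boldsymbol\sigma'$ be an independent draw from the posterior. By the triangle inequality,
$$\mathbb E\,W(\hat P,P_{\boldsymbol\sigma})\ge\tfrac12\,\mathbb E\,W(P_{\boldsymbol\sigma},P_{\boldsymbol\sigma'}). \tag{8}$$

The likelihood factors over blocks and orbits. Thus the blocks are independent under the posterior, and the signs of unobserved orbits remain uniform. In each block, the unobserved orbits have $\nu_0$-mass at least $1/4-4me^{-0.44w}\ge1/8$. So $\nu_0(\sigma\ne\sigma')$ has conditional mean at least $1/16$.

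The tree has $\exp(O(L\ln L))$ nodes. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$\sum_{\text{blocks at }u}\nu_0(\sigma\ne\sigma')\ge r/32\quad\text{for every internal node }u. \tag{9}$$
Fix a pair $\boldsymbol\sigma,\boldsymbol\sigma'$ satisfying (9).

*Step 4: typical increments disagree.* Under either law, call a height configuration *typical* if the following hold at every internal node.

1. The average of the $b$ increments has absolute value at most $L^{-2}$.
2. For every $\theta\in[-L,L]$ other than the node's height, at least $b/10$ pairs of $\mathcal M_\theta$ have unequal increments.
3. The sum over its blocks of the functions $f$ in (7) is within $\gamma r/64$ of its mean.

Conditional on the node's height, these fail with probabilities at most $2e^{-2L^2}$, $(2L+1)e^{-\Omega(b)}$ and $2e^{-\Omega(\gamma^2r)}$. The first and third bounds are Hoeffding's inequality. The second is McDiarmid's: distinct matchings share no pair, the count has mean $b/8$, and each sign affects two pairs. Thus configurations are typical with probability $1-o(1)$.

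Take any typical configuration for $\boldsymbol\sigma$ and any for $\boldsymbol\sigma'$, and consider an internal node. If its two heights differ, property 2 forces at least a $1/10$ fraction of its increments to differ.

Whatever its heights are, (7), (9) and property 3 show that the two block sums differ by at least $\gamma r/32$. Hence at least $\gamma r/64$ blocks differ. So the fraction of differing increments is always at least
$$\frac{\gamma r}{64b}=\frac1{512\sqrt L}.$$

*Step 5: amplification.* Keep the two configurations fixed, and follow a uniformly random path from the root. Let $\theta_l,\theta'_l$ be the two heights at depth $l$, and put $H_l=(\theta_l-\theta'_l)/2$. This integer process has steps in $\{-1,0,1\}$. Given the path so far:

- its drift has absolute value at most $L^{-2}$;
- it moves with probability at least $1/(512\sqrt L)$ if $H_l=0$;
- it moves with probability at least $1/10$ if $H_l\ne0$.

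Let $T=\sum_{l<L}\mathbb P[H_l=0]$. Sum the expected increments of $|H_l|$, as in the discrete Tanaka formula, and those of $H_l^2$. This gives
$$\mathbb E|H_L|\ge\frac T{512\sqrt L}-\frac1L,\qquad\mathbb EH_L^2\ge\frac{L-T}{10}-2 .$$
Azuma's inequality gives $\mathbb EH_L^4=O(L^2)$. Hölder's inequality gives $\mathbb E|H_L|\ge(\mathbb EH_L^2)^{3/2}/(\mathbb EH_L^4)^{1/2}$. Use the first displayed bound if $T\ge L/2$, and the second otherwise. In both cases,
$$\mathbb E|H_L|\ge c_1\sqrt L$$
for an absolute constant $c_1>0$.

By property 1, $\mathbb E\theta_L^2\le L+2\le2L$, and likewise for $\theta'_L$. So clipping a height to $[-K\sqrt L,K\sqrt L]$ moves it by at most $2\sqrt L/K$ in expectation. Fix $K\ge4/c_1$. The clipped heights then differ by at least $c_1\sqrt L$ on average over the leaves. Equivalently, the two output strings are at distance at least $c_1/(2K)$.

Every coupling of $P_{\boldsymbol\sigma}$ and $P_{\boldsymbol\sigma'}$ lifts to a coupling of height configurations, in which both are typical with probability $1-o(1)$. Hence $W(P_{\boldsymbol\sigma},P_{\boldsymbol\sigma'})\ge c_1/(4K)$. Together with (8) and (9), this proves the theorem. □

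**Proof of Proposition 2.** (a) Let $4\mid n$. For a perfect matching $\mathcal M$ of $[n]$, let $P_{\mathcal M}$ give each pair a common independent fair bit. This law is attractive and has $M'(h)\le1/2$.

Suppose $\mathcal M$ and $\mathcal M'$ share at most $n/4$ pairs. Under $P_{\mathcal M'}$, at least $n/8$ pairs of $\mathcal M$ are unequal in expectation. So $W(P_{\mathcal M},P_{\mathcal M'})\ge1/8$.

A uniformly random matching shares at least $n/4$ pairs with a fixed one with probability at most $2^{n/2}(2/n)^{n/4}=(8/n)^{n/4}$. So any fixed output has error below $1/16$ for at most this fraction of matchings. There are $2^{mn}$ possible data sets. For a uniform matching, the probability of error below $1/16$ is therefore at most $2^{mn}(8/n)^{n/4}$. This tends to zero if $m\le\frac15\log_2n$.

(b) There are binary linear codes of length $n'$, with dimension and minimum distance $\Omega(n')$, in which every parity check has bounded size and every bit lies in boundedly many checks (Gallager, 1963). Enforce each check by the quadratic penalty $(\sum_i x_i-2\sum_t2^ta_t)^2$, using boundedly many auxiliary bits $a_t$. Give every bit $x$ a partner $\bar x$ with penalty $(x+\bar x-1)^2$. Put arbitrary fields on an information set of the code. The result is a pairwise network of bounded degree on $n=\Theta(n')$ bits.

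As the weight of the penalties grows, the law tends to the image of an arbitrary positive product distribution on $\Omega(n)$ information bits. In the limit $S=n/2$, so $M'(h)\to0$ uniformly for $h\in[0,1]$. Thus Assumption 1 holds for large weights. For fixed $m$ and $n$, an estimator's risk is continuous in the law, so it suffices to treat the limits.

Distinct points in their support are at distance $\Omega(1)$. So $W$ between two limit laws is at least a constant times the total variation distance between the product distributions. Projecting an estimator onto this family therefore learns product distributions in total variation, with error larger by at most a constant factor. The minimax total variation risk for product distributions on $k$ bits is $\Omega(\min(1,\sqrt{k/m}))$ (Devroye et al., 2020, Ising models with external fields and no edges). Hence $m=\Omega(n)$. □
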